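\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{tikz}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\operatorname{O}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\wssd}{\textsl{WellSep-SD}}
\newcommand{\wsmd}{\textsl{WellSep-MD}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title{Limits of well-separated kinetic clustering on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For points moving on the line with constant velocities, Fernandes and Oshiro define the diameter of a cluster as the area it sweeps, and propose a dynamic program for finding an optimal well-separated $k$-clustering. They leave open whether it approximates the minimum sum of diameters within a constant. We show that its approximation ratio is between $k/\pi-2$ and $1+0.468(k-1)$ for the sum of the diameters, and is $\Theta(k^2)$ for the maximum diameter. The lower bounds also hold against the best well-separated clustering, so the program is not exact, contrary to what was claimed. In fact, when $k$ is part of the input, finding an optimal well-separated $k$-clustering is strongly NP-hard for both measures. For the maximum diameter, it is NP-hard to approximate within $k^{1/2-\eps}$, and the exponent $1/2$ is best possible.
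\end{abstract}

\maketitle

\section{Introduction}

A common way to make a clustering problem tractable is to search only among partitions whose parts are kept apart by simple separators. One then has to ask whether the restricted search can be done efficiently, and how much quality is lost. We study these questions for points that move on the line.

In the model of Atallah~\cite{Ata85}, the coordinates of each point are polynomials in time. Har-Peled~\cite{HP04} showed that, in this model, one static clustering with extra clusters can compete with the optimal $k$-center clustering at every instant. Durocher and Hassan~\cite{DH20} considered points described by sequences of time-stamped positions, and proved that two problems which evaluate a clustering at its worst instant are NP-hard, even on the line.

Fernandes and Oshiro~\cite{FO15} considered constant velocities on the line, and took as the diameter of a cluster the area it sweeps. They gave a $(2.71+\eps)$-approximation for minimizing the maximum diameter. They also introduced well-separated clusterings, and presented a dynamic program, running over chains of nested sets, as an exact polynomial-time algorithm for finding the best one, under either the sum or the maximum of the diameters. For the sum, they deduced that this program is an $\Oh(k)$-approximation for the unrestricted problem. Their paper ends with the possibility that its ratio is a constant.

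A moving point can be seen as a point of the plane, given by its initial and final positions. The diameter then becomes an analogue of the perimeter of the convex hull, and well-separated clusterings become an analogue of the totally separable families of G.~and L.~Fejes T\'oth~\cite{FF73}. In the Euclidean plane, the sum of the perimeters can be minimized in polynomial time, as shown by Capoyleas, Rote, and Woeginger~\cite{CRW91} for fixed $k$ and by Abrahamsen et al.~\cite{AAB18} for all $k$. Freimer, Mitchell, and Piatko~\cite{FMP91} proved that separating points by the fewest lines is NP-hard. Our setting is different, as separators are free and only the nonempty cells are counted.

We determine the order of the approximation ratio of the dynamic program. It is $\Theta(k)$ for the sum of the diameters, so the guarantee stated in~\cite{FO15} can be improved by no more than a constant factor, and it is $\Theta(k^2)$ for the maximum diameter. The lower bounds remain valid if the program may use any prescribed number of extra clusters. The good clusterings in our examples are well-separated, so the program does not find an optimal well-separated clustering. We show that no polynomial-time algorithm does, for either measure, unless P~$=$~NP. For the maximum diameter, we rule out even a ratio of $k^{1/2-\eps}$, and we check that a ratio of $\Oh(\sqrt{k})$ is attainable. In the hardness results, $k$ is part of the input.

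Section~\ref{sec:model} contains the definitions and a small example in which chains and well-separated clusterings differ. Section~\ref{sec:chains} analyzes the dynamic program, and Section~\ref{sec:hard} treats the complexity of the well-separated problems. All references to statements of~\cite{FO15} are to its arXiv version.

\section{The kinetic model and the problems}
\label{sec:model}

A \emph{trajectory} is an affine function $u\colon[0,1]\to\mathbb{R}$, and $\dot u$ denotes its velocity. We identify $u$ with the segment formed by the points $(u(t),t)$ of the \emph{time-strip} $\mathbb{R}\times[0,1]$. Trajectories form a two-dimensional vector space, in which distances are given by the norm $\|u\|=\int_0^1|u(t)|\,\mathrm{d}t$.

For a finite nonempty set $C$ of trajectories, let $C(t)$ be the smallest closed interval containing $u(t)$ for all $u\in C$. Its length is the \emph{width} of $C$ at time $t$. The \emph{span} of $C$ is the set of points $(x,t)$ with $x\in C(t)$, and the \emph{diameter} $\diam(C)$ is the area of the span. Thus any two trajectories of $C$, or of its convex hull $\conv C$, are at distance at most $\diam(C)$.

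A \emph{$k$-clustering} $\mathcal C$ of a finite set $S$ of trajectories is a partition of $S$ into $k$ \emph{clusters}. Empty clusters are allowed and have diameter zero. We write $\sd(\mathcal C)$ and $\md(\mathcal C)$ for the sum and the maximum of the diameters of the clusters, and $\sd^*(S,k)$ and $\md^*(S,k)$ for their minimum values over all $k$-clusterings of $S$.

A \emph{cut} is a point $(x,t)$ of the time-strip that lies on no trajectory of $S$. Its \emph{left side} is $\{u\in S: u(t)<x\}$, and its \emph{right side} is the rest of $S$. A cut \emph{splits} a set $C\subseteq S$ if $C$ meets both sides, that is, if the cut lies in the span of $C$. It is \emph{uncovered} by a clustering if it splits no cluster. A clustering is \emph{well-separated} if any two nonempty clusters lie on opposite sides of some uncovered cut. In~\cite{FO15}, this is phrased in terms of \emph{holes}, the regions into which $S$ divides the time-strip. The two definitions agree, since all cuts in a hole have the same sides. Every set of cuts \emph{induces} a well-separated clustering, in which two trajectories are together when none of these cuts separates them.

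\begin{prob}[\wssd]
Given $S$ and $k$, minimize $\sd(\mathcal C)$ over the well-separated $k$-clusterings $\mathcal C$ of $S$.
\end{prob}

\begin{prob}[\wsmd]
Given $S$ and $k$, minimize $\md(\mathcal C)$ over the well-separated $k$-clusterings $\mathcal C$ of $S$.
\end{prob}

A \emph{chain $k$-clustering} consists of the sets $S_i\setminus S_{i-1}$, where
\[
\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_k=S
\]
and each $S_i$ is a side of some cut. Recurrence~(3) of~\cite{FO15} minimizes $\sd$ over exactly these clusterings. With its addition replaced by a maximum, it minimizes $\md$ over them. We refer to both versions as \emph{the dynamic program}.

Every chain clustering is well-separated. Lemma~3.7 and Theorem~3.8 of~\cite{FO15} assert the converse, which fails because the sides of different uncovered cuts need not be nested. Take the sixteen trajectories with $(u(0),u(1))\in\{0,1,2,3\}^2$. The cuts $(3/2,0)$ and $(3/2,1)$ induce four clusters. The cluster $\{0,1\}^2$ is not a side of a cut, because it contains $(1,1)$, which is the average of the trajectories $(0,2)$ and $(2,0)$ outside it. The same argument applies to the other three clusters. However, the first nonempty cluster of a chain is always a side of a cut.

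We finish this section with some facts about the norm. For $t\in[0,1]$ and $s=2t-1$, let
\[
g(t)=\frac{t^2+(1-t)^2}{2}=\frac{1+s^2}{4}
\qquad\text{and}\qquad
w(t)=|s|+\sqrt{1+s^2}.
\]

\begin{lemma}\label{lem:norm}
Let $u$ be a nonzero trajectory and let $t\in[0,1]$.
\begin{enumerate}
\item[(a)] If $u(t)=0$, then $\|u\|=g(t)\,|\dot u|$.
\item[(b)] We have $|\dot u|\leq 4\|u\|$ and $|u(t)|\leq w(t)\|u\|\leq 3\|u\|$.
\item[(c)] For $h>0$, the set of times at which $|u|\leq h$ has measure at most $2h/\|u\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) gives the area of two triangles. For (b), write $u=a+bs$, so that $\dot u=2b$. For every $\lambda\in[0,1]$,
\[
\|u\|\geq\left|\frac12\int_{-1}^{1}\operatorname{sign}(s+\lambda)\,(a+bs)\,\mathrm{d}s\right|
=\left|\lambda a+\frac{1-\lambda^2}{2}\,b\right|.
\]
The choice $\lambda=0$ bounds the velocity. If $t\geq1/2$ and $\lambda=1/w(t)$, then $(1-\lambda^2)/(2\lambda)=2t-1$, so the last expression is $|u(t)|/w(t)$. The case $t\leq 1/2$ is symmetric.

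For (c), we may assume that $\|u\|>2h$ and that the set is nonempty. Then $\|u\|\leq h+|\dot u|/2$, so $|\dot u|>\|u\|$. The set has measure at most $2h/|\dot u|$.
\end{proof}

In particular, a set of diameter $D$ has width at most $3D$ at all times, and its velocities differ by at most $4D$.

\section{Minimizing over chains}
\label{sec:chains}

\subsection{A lower bound}

The cuts of a chain can be joined into a polygonal path that crosses the time-strip. We build a zigzag barrier that forces some edge of this path to meet both a slow and a fast trajectory.

Fix integers $m\geq2$ and $K\geq1$, and a real $\eta>0$. As $\int_0^1\mathrm{d}t/g(t)=\pi$, there are times $0=t_0<t_1<\dots<t_m=1$ such that
\begin{equation}\label{eq:times}
\int_{t_{j-1}}^{t_j}\frac{\mathrm{d}t}{g(t)}=\frac{\pi}{m}\qquad\text{for }1\leq j\leq m.
\end{equation}
Let $\gamma$ be the function that is affine on each $[t_{j-1},t_j]$ and has $\gamma(t_j)=0$ for even $j$ and $\gamma(t_j)=1$ for odd $j$. Let $b_j$ be the trajectory that agrees with $\gamma$ on $[t_{j-1},t_j]$. Its speed is $v_j=1/(t_j-t_{j-1})$. Put $v=\max_j v_j$, and define $\zeta<\eta$ by $\zeta(1+v/\eta)=\eta/K$.

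The set $S=S(m,K,\eta)$ consists of
\begin{align*}
A&=\{\,t\mapsto a\pm\eta t \;:\; a\in\zeta\mathbb{Z},\ -2\eta\leq a\leq1+3\eta\,\},\\
B_j&=\{\,b_j+i\eta/K \;:\; i=0,1,\dots,K\,\}\qquad\text{for }1\leq j\leq m,
\end{align*}
and of two constant trajectories, the \emph{guards}, one strictly to the left and one strictly to the right of all the others at all times. See Figure~\ref{fig:zigzag}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.3]
\fill[gray!35] (-0.08,0) rectangle (1.08,3);
\draw[gray,dashed] (-2.8,0)--(4.8,0);
\draw[gray,dashed] (-2.8,3)--(4.8,3);
\draw (0,0)--(4,3) node[above]{\footnotesize $B_1$};
\draw (2,0)--(-2,3) node[above]{\footnotesize $B_2$};
\draw (-2,0)--(2,3) node[above]{\footnotesize $B_3$};
\draw (4,0)--(0,3) node[above]{\footnotesize $B_4$};
\draw[ultra thick] (0,0)--(1,0.75)--(0,1.5)--(1,2.25)--(0,3);
\draw (-2.5,0)--(-2.5,3);
\draw (4.5,0)--(4.5,3);
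\node[below] at (0.5,0) {\footnotesize $A$};
\node[left] at (-2.8,0) {\footnotesize $t=0$};
\node[left] at (-2.8,3) {\footnotesize $t=1$};
\end{tikzpicture}
\caption{\label{fig:zigzag}A sketch for $m=4$. The set $A$ is a fine mesh in the gray band, each $B_j$ is a thin bundle, and $\gamma$ is drawn in bold.}
\end{figure}

\begin{lemma}\label{lem:good}
Let $q\geq1$ be an integer. If $\eta$ is small enough in terms of $m$ and $q$, then $S$ has a well-separated $(q+m+2)$-clustering $\mathcal C$ with
\[
\sd(\mathcal C)\leq1+(6q+m)\eta\qquad\text{and}\qquad\md(\mathcal C)\leq1/q+6\eta.
\]
\end{lemma}
\begin{proof}
For $1\leq i<q$, choose a cut at time $0$ within $\eta$ of position $i/q$. These cuts divide $A$ into $q$ parts. Each part has width at most $1/q+5\eta+2\eta t$ at time $t$, and hence diameter at most $1/q+6\eta$. Let $\mathcal C$ consist of these parts, the sets $B_j$, which have diameter $\eta$, and the two guards as singletons. The bounds on $\sd$ and $\md$ follow.

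No $b_j(0)$ lies in the open interval $(0,1)$. So, for small $\eta$, the chosen cuts are uncovered, and they separate the parts of $A$ from each other. For each $j$, there is a time at which $b_j$ is outside $[0,1]$ and differs from every other $b_i$. For small $\eta$, the interval of $B_j$ at that time is disjoint from the intervals of all other clusters. The cuts just beside this interval are uncovered and separate $B_j$ from all other clusters. The guards are separated in the same way.
\end{proof}

\begin{lemma}\label{lem:barrier}
Every chain $K$-clustering of $S$ has a cluster of diameter at least $m/\pi-1-5\eta$.
\end{lemma}
\begin{proof}
After removing repetitions, the chain is $\emptyset=S_0\subsetneq\dots\subsetneq S_r=S$, with $r\leq K$. A left side other than $\emptyset$ and $S$ contains the left guard but not the right one, and the opposite holds for a right side. So $S_1,\dots,S_{r-1}$ are all left sides or all right sides. Taking complements and reversing the order does not change the clusters. Hence we may assume that each $S_i$ is the left side of a cut $p_i$, where $p_0$ is to the left of the left guard and $p_r$ is to the right of the right guard.

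For a trajectory $u$, the function $x-u(t)$ is affine on the time-strip. So $u$ meets the segment $p_{i-1}p_i$ if and only if it belongs to the cluster $S_i\setminus S_{i-1}$.

Consider the $K+1$ curves $x=\gamma(t)+i\eta/K$, for $0\leq i\leq K$. They lie in the region $0\leq x\leq1+\eta$, and each of their points is on a trajectory of some $B_j$. Along the path $p_0p_1\cdots p_r$, the continuous function $x-\gamma(t)$ goes from a negative value to a value above $\eta$. Thus the path meets all the curves, and one of its segments meets two of them. This segment meets some trajectory $z\in B_j$.

We claim that it also meets a trajectory $y\in A$. Take two points of the segment on different curves, and let $(\Delta x,\Delta t)$ be their difference. Each of the two parallel families of $A$ has spacing $\zeta$ and extends beyond $[0,1+\eta]$ on both sides at all times. If the claim fails, the two points lie between the same two consecutive members of each family, so $|\Delta x\pm\eta\Delta t|<\zeta$ for both signs. Hence $|\Delta x|<\zeta$ and $|\Delta t|<\zeta/\eta$. The values of $x-\gamma(t)$ at the two points then differ by less than $\zeta(1+v/\eta)=\eta/K$, a contradiction.

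So $y$ and $z$ are in the same cluster. There is a constant $x_0\in[0,1]$ with $\|y-x_0\|\leq4\eta$, and $\|z-b_j\|\leq\eta$. As $b_j-x_0$ vanishes at some $\tau\in[t_{j-1},t_j]$, Lemma~\ref{lem:norm}(a) gives $\|b_j-x_0\|=v_jg(\tau)$. By~\eqref{eq:times} and the mean value theorem, $v_jg(\tau')=m/\pi$ for some $\tau'$ in the same interval. Since $|g'|\leq1$ and $v_j|\tau-\tau'|\leq1$, we have $v_jg(\tau)\geq m/\pi-1$. Therefore $\|y-z\|\geq m/\pi-1-5\eta$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $k\geq7$ and $K\geq1$ be integers.
\begin{enumerate}
\item[(a)] Some set of trajectories has a well-separated $k$-clustering $\mathcal C$ such that every chain $K$-clustering $\mathcal D$ satisfies $\sd(\mathcal D)>(k/\pi-2)\,\sd(\mathcal C)$.
\item[(b)] Some set of trajectories has a well-separated $k$-clustering $\mathcal C$ such that every chain $K$-clustering $\mathcal D$ satisfies $\md(\mathcal D)>\frac{(k-6)^2}{4\pi}\,\md(\mathcal C)$.
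\end{enumerate}
\end{thm}
\begin{proof}
We apply Lemmas~\ref{lem:good} and~\ref{lem:barrier} with $m=k-2-q$. For (a), take $q=1$. As $\eta\to0$, the resulting lower bound on the ratio tends to $(k-3)/\pi-1>k/\pi-2$. For (b), take $q=\lfloor(k-5)/2\rfloor$. The bound tends to $q(m-\pi)/\pi$, where $q\geq(k-6)/2$ and $m-\pi\geq(k+1)/2-\pi>(k-6)/2$. In both cases, a small enough $\eta$ gives the statement.
\end{proof}

\subsection{An upper bound}

The $\Oh(k)$ guarantee in~\cite{FO15} relies on the exactness of the dynamic program, so it needs a new proof. We obtain one by taking all cuts at a single random time. Let $\mu$ be the probability measure on $[0,1]$ with density $c/(g(t)w(t))$, where
\[
\frac1c=\int_0^1\frac{4(\sqrt{1+s^2}-s)}{1+s^2}\,\mathrm{d}s=4\ln\Bigl(1+\frac{1}{\sqrt2}\Bigr).
\]
Note that $c<0.468$.

\begin{lemma}\label{lem:collide}
Let $C$ and $C'$ be nonempty clusters, let $d$ be the distance between their convex hulls, and let $T=\{t: C(t)\cap C'(t)\neq\emptyset\}$. Then $d\,\mu(T)\leq c\,(\diam(C)+\diam(C'))$.
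\end{lemma}
\begin{proof}
Assume that $d>0$, and put $p=\diam(C)+\diam(C')$. The set $F=\conv C-\conv C'$ is compact and convex. Its elements have norm at least $d$ and are within distance $p$ of each other. A time belongs to $T$ exactly when some element of $F$ vanishes at it.

Choose $y,z\in F$ on the two extreme rays of the cone generated by $F$, which may coincide. Each element of $F$ is a positive multiple of $u_\lambda=y+\lambda(z-y)\in F$ for some $\lambda\in[0,1]$. When $\dot u_\lambda\neq0$, let $\tau(\lambda)\in\mathbb{R}$ be the zero of $u_\lambda$. Then $T$ is the set of values of $\tau$ that lie in $[0,1]$. At such a value, differentiating $u_\lambda(\tau(\lambda))=0$ and using Lemma~\ref{lem:norm} gives
\[
|\tau'(\lambda)|=\frac{|(z-y)(\tau)|}{|\dot u_\lambda|}
\leq\frac{w(\tau)\,\|z-y\|\,g(\tau)}{\|u_\lambda\|}\leq g(\tau)w(\tau)\,\frac pd.
\]
The change of variables $t=\tau(\lambda)$ now yields $\mu(T)\leq cp/d$.
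\end{proof}

\begin{thm}\label{thm:upper}
For every $k$-clustering $\mathcal C$ of a set $S$, there is a chain $k$-clustering $\mathcal D$ of $S$ with $\sd(\mathcal D)\leq(1+c(k-1))\sd(\mathcal C)$.
\end{thm}
\begin{proof}
For each pair of nonempty clusters $C_i$ and $C_j$, choose $a_{ij}\in\conv C_i$ and $a_{ji}\in\conv C_j$ at minimum distance $d_{ij}$. Let $G_t$ be the graph on the nonempty clusters in which $C_i$ and $C_j$ are adjacent when $C_i(t)$ meets $C_j(t)$. By Lemma~\ref{lem:collide}, the $\mu$-average of $\sum_{ij\in E(G_t)}d_{ij}$ is at most $c(k-1)\sd(\mathcal C)$. Fix a time $t$ at which the sum does not exceed this bound.

Obtain $\mathcal D$ by merging the clusters in each component of $G_t$. At time $t$, the new clusters occupy disjoint intervals, so the cuts between these intervals show that $\mathcal D$ is a chain clustering.

Consider a component and any time $t'$. Take the intervals $C_i(t')$ for its vertices, and the intervals between $a_{ij}(t')$ and $a_{ji}(t')$ for its edges. Their union is connected, so the width of the merged cluster is at most the sum of their lengths. Integrating over $t'$ and adding over the components, we get $\sd(\mathcal D)\leq\sd(\mathcal C)+\sum_{ij\in E(G_t)}d_{ij}$.
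\end{proof}

Since $\md(\mathcal D)\leq\sd(\mathcal D)$ and $\sd(\mathcal C)\leq k\md(\mathcal C)$, Theorems~\ref{thm:lower} and~\ref{thm:upper} imply the following.

\begin{thm}\label{thm:ratio}
For $k\geq7$, the worst-case ratios $\rho_{\sd}(k)$ and $\rho_{\md}(k)$ of the dynamic program for the two measures satisfy
\[
\frac k\pi-2\leq\rho_{\sd}(k)\leq1+c(k-1)
\qquad\text{and}\qquad
\frac{(k-6)^2}{4\pi}\leq\rho_{\md}(k)\leq k+ck(k-1).
\]
This holds whether the ratios are taken against all $k$-clusterings or only against the well-separated ones.
\end{thm}

\section{Minimizing over well-separated clusterings}
\label{sec:hard}

We now show that \wssd{} and \wsmd{} are hard. Like Feder and Greene~\cite{FG88} for static points in the plane, we start from \textsl{Vertex Cover}, which is NP-complete~\cite{Kar72}. Our mechanism is specific to separation. Each edge is represented by two distant trajectories, and any cut between them breaks some pair of close trajectories, which costs an extra cluster. Only the pairs that represent vertices can serve several edges at once.

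\subsection{The edge gadget}

We need to cover a wide corridor by thin spans of pairs that are far from each other. Let $L=3000$, and let $\alpha\geq3L$ be a multiple of $L$. The gadget has two \emph{gates}, the constant trajectories $0$ and $\alpha$. Its \emph{corridor} is $[0,\alpha]\times[0,1]$.

For each \emph{level} $\ell\in\{0,\dots,L\}$, let
\[
P_\ell=2^\ell\alpha,\qquad V_\ell=P_\ell^2,\qquad
J_\ell=[0,1]\cap\Bigl[\frac{\ell-1}{L},\frac{\ell+1}{L}\Bigr],
\]
and write $V=V_L$. Set $(\sigma_\ell,\tau_\ell)=(1,1)$ if $\ell\leq L/2$, and $(\sigma_\ell,\tau_\ell)=(-1,0)$ otherwise. Let $I_\ell$ be the set of integers within distance $\alpha$ of the interval $V_\ell J_\ell$, whose endpoints are integers. Then $|I_\ell|\leq2V_\ell/L+2\alpha+1\leq3V_\ell/L$.

Let $\varphi_\ell$ be the function on $\mathbb{Z}$ with period $P_\ell$ whose values at $0,1,\dots,P_\ell-1$ are
\[
0,\ 2,\ 4,\ \dots,\ P_\ell-2,\ P_\ell-1,\ P_\ell-3,\ \dots,\ 3,\ 1.
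\]
Consecutive values differ by at most $2$, and no value is repeated within a period. For $i\in I_\ell$, define
\[
v_{\ell,i}=V_\ell+P_\ell\,\varphi_\ell(i)\in[V_\ell,2V_\ell)
\qquad\text{and}\qquad
a_{\ell,i}(t)=\sigma_\ell\,v_{\ell,i}\,(t-i/V_\ell).
\]
The \emph{blocker} with \emph{axis} $a_{\ell,i}$ is the pair of trajectories
\[
a_{\ell,i}(t)+\theta_{\ell,i}\pm15(t-\tau_\ell),
\]
where $\theta_{\ell,i}\in[0,1)$. Its span is a triangle of area $15$, with its \emph{tip} at time $\tau_\ell$. There are at most $4V/L$ blockers. We number them and choose the shifts $\theta_{\ell,i}$ so that the position of the $j$th tip has fractional part $j/V$.

The gadget consists of the gates and the blockers. A trajectory of a blocker differs from the axis by at most $16$ in position and by $15$ in velocity. All positions and velocities in the gadget lie in $[-3V,3V]$. A \emph{group} is a blocker or a single gate.

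\begin{lemma}\label{lem:cover}
Every point $(x,t)$ of the corridor with $t\in J_\ell$ lies in the span of a blocker of level $\ell$.
\end{lemma}
\begin{proof}
Let $y_i=v_{\ell,i}(t-i/V_\ell)$. This number is at least $\alpha$ for the first $i$ in $I_\ell$, and at most $-\alpha$ for the last. So $y_i\geq\sigma_\ell x\geq y_{i+1}$ for some consecutive $i$ and $i+1$ in $I_\ell$. From $y_i\geq-\alpha$ and $y_{i+1}\leq\alpha$, we get $|t-i/V_\ell|\leq2\alpha/V_\ell$. Hence
\[
y_i-y_{i+1}=\frac{v_{\ell,i+1}}{V_\ell}+(v_{\ell,i}-v_{\ell,i+1})\Bigl(t-\frac{i}{V_\ell}\Bigr)
\leq2+2P_\ell\,\frac{2\alpha}{V_\ell}\leq6.
\]
Thus one of the two axes is within $3$ of $x$ at time $t$. The corresponding span contains $(x,t)$, because $15|t-\tau_\ell|\geq5$ and the shift is less than $1$.
\end{proof}

\begin{lemma}\label{lem:tips}
The tip of a blocker lies in the span of no other group.
\end{lemma}
\begin{proof}
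Consider time $1$. A blocker with $\sigma_\ell=1$ has $i/V_\ell\leq2/3$, so it occupies a single position, which is at least $\alpha^2/3>3\alpha$. These positions are distinct, by the choice of the shifts. A blocker with $\sigma_\ell=-1$ has $i/V_\ell\leq1+\alpha/V_\ell$, so its positions are at most $2\alpha+16\leq3\alpha$. The same bound holds for the gates.

At time $0$, the roles are exchanged. A blocker with $\sigma_\ell=-1$ has $i/V_\ell\geq1/3$, so its tip is beyond $3\alpha$. A blocker with $\sigma_\ell=1$ has $i/V_\ell\geq-\alpha/V_\ell$, so its positions are at most $3\alpha$.
\end{proof}

The next lemma shows that merging groups is expensive. Its second bound is the reason for using so many levels.

\begin{lemma}\label{lem:sparse}
If a set $C$ of trajectories of the gadget meets $\nu\geq2$ groups, then $\diam(C)\geq\alpha/5$ and $\diam(C)\geq60\nu$.
\end{lemma}
\begin{proof}
Let $D=\diam(C)$, and regard each gate as its own axis. The two gates are $\alpha$ apart. Two axes of level $\ell$ with the same velocity have indices congruent modulo $P_\ell$, so they are at least $P_\ell$ apart. The velocities of any other two axes of level $\ell$ differ by at least $P_\ell$. The velocity of an axis of level $\ell$ differs by at least $V_\ell/2$ from that of a gate or of an axis of a lower level. By Lemma~\ref{lem:norm}(b),
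\[
D\geq\min\{\alpha-32,\ (\alpha-30)/4\}\geq\alpha/5.
\]

If $C$ meets no blocker, we are done. Otherwise, let $\ell$ be the highest level that it meets. The axes of the blockers of level $\ell$ met by $C$ have at most $1+(4D+30)/P_\ell\leq1+5D/P_\ell$ different velocities. Let $r$ be the largest number of these axes with a common velocity. Looking at their positions and at their indices, we obtain
\[
r\leq1+\frac{3D+32}{P_\ell}\leq1+\frac{4D}{\alpha}
\qquad\text{and}\qquad
r\leq1+\frac{|I_\ell|}{P_\ell}\leq\frac{4P_\ell}{L}.
\]
So $C$ meets at most $r+5Dr/P_\ell\leq1+4D/\alpha+20D/L$ blockers of level $\ell$.

If $C$ also meets a lower level, then $D\geq(V_\ell/2-30)/4\geq V_\ell/9$. In this case, the lower levels together have at most $V_\ell/L\leq9D/L$ blockers. Adding the gates, and using $3\leq15D/\alpha$, we conclude that
\[
\nu\leq3+\frac{4D}{\alpha}+\frac{29D}{L}\leq\frac{48D}{L}\leq\frac{D}{60}.\qedhere
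\]
\end{proof}

\subsection{The reduction}

Let $G$ be a simple graph with vertices $1,\dots,n$, edges numbered $1,\dots,m$, and no isolated vertices. We want to decide whether $G$ has a vertex cover of size at most $b$, where $b\leq n$. Put
\[
Z=10mV,\qquad U=(m+1)(n+1)Z,\qquad R=100U/\alpha^2.
\]
As $V=4^L\alpha^2$, the number $R$ is $\Oh(m^2n)$ and does not depend on $\alpha$. We let $\alpha$ be any multiple of $L$ with $\alpha\geq100nR$.

For each edge $e$, take a copy of the gadget translated by $eZ$ to the right. For each vertex $u$, take the \emph{vertex pair} $\{z_u-R,\ z_u+R\}$, where
\[
z_u(t)=Ut-u(m+1)Z.
\]
The trajectory $z_u$ crosses all corridors between times $u/(n+1)$ and $(u+1)/(n+1)$. If $u$ is an endpoint of $e$, the point of $z_u$ with position $eZ+\alpha/2$ is a \emph{door} of $e$. From the copy of each edge, delete the blockers whose spans contain one of its two doors. Let $S$ be the resulting set of trajectories.

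The \emph{groups} of $S$ are the gates, the remaining blockers, and the vertex pairs. Let $N$ be their number, let $\Sigma$ be the sum of their diameters, and set $k=N+b$. Then
\begin{equation}\label{eq:size}
\Sigma\leq60mV/L+2nR\leq mV
\qquad\text{and}\qquad
k\leq m(4V/L+2)+2n\leq mV.
\end{equation}
Trajectories of different copies are at distance at least $Z-6V$. Those of different vertex pairs are at distance at least $(m+1)Z-2R$. By Lemma~\ref{lem:norm}(b), a trajectory of a vertex pair is at distance at least $(U-3V)/4$ from any trajectory of a copy. These three numbers exceed $mV$. Call a cluster \emph{mixed} if it meets at least two groups. We have shown that
\begin{equation}\label{eq:far}
\text{a mixed cluster not contained in a single copy has diameter greater than $mV$.}
\end{equation}

\begin{lemma}\label{lem:door}
Every point $q$ of the corridor of an edge $e$ lies in the span of a remaining blocker of $e$, or in the span of the vertex pair of an endpoint of $e$.
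\end{lemma}
\begin{proof}
The time of $q$ belongs to $J_\ell\cap J_{\ell+1}$ for some $\ell<L$. By Lemma~\ref{lem:cover}, $q$ lies in the spans of two blockers of $e$, of levels $\ell$ and $\ell+1$. Suppose that both were deleted, so that each span contains a door of $e$. The span of a blocker meets the corridor only during a time interval of length at most $(\alpha+30)/\alpha^2\leq2/\alpha$. The two doors of $e$ are at least $1/(n+1)>4/\alpha$ apart in time. Hence both spans contain the same door $p$, which lies on $z_u$, say.

Let $(\Delta x,\Delta t)=q-p$, and let $v$ and $v'$ be the velocities of the axes of levels $\ell$ and $\ell+1$. Then $|\Delta x-v\Delta t|\leq30$ and $|\Delta x-v'\Delta t|\leq30$. Since $|v|\leq2V_\ell\leq|v'-v|$, it follows that $|\Delta t|\leq30/V_\ell$ and $|\Delta x|\leq90$. Therefore $|\Delta x-U\Delta t|\leq90+30U/\alpha^2\leq R$, so $q$ lies in the span of the pair of $u$.
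\end{proof}

\begin{lemma}\label{lem:yes}
If $G$ has a vertex cover $X$ of size at most $b$, then $S$ has a well-separated $k$-clustering $\mathcal C$ with $\sd(\mathcal C)\leq\Sigma$ and $\md(\mathcal C)\leq2R$.
\end{lemma}
\begin{proof}
Take the groups as clusters, but break the pair of each vertex in $X$ into two singletons. This gives at most $k$ clusters and satisfies both bounds. It remains to separate the clusters.

The copies stay in pairwise disjoint ranges of positions. At times $0$ and $1$, the vertex pairs occupy pairwise disjoint intervals outside all these ranges. So uncovered cuts at time $0$ separate any two groups that are not in the same copy. By Lemma~\ref{lem:tips}, the cuts just beside the tip of a blocker are uncovered and separate it from every other group.

Only the two gates of an edge, and the two halves of a broken pair, are left. For $u\in X$ and an edge $e$ incident to $u$, the door of $e$ on $z_u$ lies strictly inside the span of the pair of $u$, and in the span of no other group. So it is an uncovered cut. It separates the gates of $e$, and also the two halves of the pair of $u$. Every edge has an endpoint in $X$, and every vertex of $X$ is incident to an edge, so $\mathcal C$ is well-separated.
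\end{proof}

\begin{lemma}\label{lem:no}
If $G$ has no vertex cover of size at most $b$, then every well-separated $k$-clustering $\mathcal C$ of $S$ has $\sd(\mathcal C)>\Sigma$ and $\md(\mathcal C)\geq\alpha/5$.
\end{lemma}
\begin{proof}
Suppose first that no cluster is mixed. As $k=N+b$, at most $b$ groups are broken into two clusters. The gates of each edge $e$ are separated by an uncovered cut, which lies in the corridor of $e$. Any group whose span contains this cut is broken. By Lemma~\ref{lem:door}, a blocker of $e$ or the pair of an endpoint of $e$ is broken. Take the vertices whose pairs are broken and, for each broken blocker, one endpoint of its edge. They form a vertex cover of size at most $b$, a contradiction.

So there is a mixed cluster, and $\md(\mathcal C)\geq\alpha/5$ by Lemma~\ref{lem:sparse} and~\eqref{eq:far}.

For the sum, by~\eqref{eq:size} and~\eqref{eq:far}, we may assume that each mixed cluster is contained in a single copy. Let $M$ be the total diameter of the mixed clusters, and let $\nu$ be the number of groups that they meet. Lemma~\ref{lem:sparse} gives $M\geq\alpha/5$ and $M\geq60\nu$. Each of the other $N-\nu$ groups is a union of clusters, so at most $k-(N-\nu)=b+\nu$ of them are broken. Thus all but at most $2\nu+b$ groups are themselves clusters. The exceptions have total diameter at most $15(2\nu+b)+2nR$. Therefore
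\[
\sd(\mathcal C)\geq\Sigma+M-30\nu-15b-2nR\geq\Sigma+\frac M2-3nR\geq\Sigma+\frac{\alpha}{10}-3nR>\Sigma.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:hard}
With $k$ as part of the input, \wssd{} and \wsmd{} are strongly NP-hard. Moreover, for every fixed $\eps$ with $0<\eps<1/2$, it is NP-hard to approximate \wsmd{} within a factor of $k^{1/2-\eps}$.
\end{thm}
\begin{proof}
Recall that $L$ is an absolute constant. If $\alpha$ is polynomial in $m$ and $n$, the construction takes polynomial time. All initial positions and velocities are multiples of $1/V$, so after scaling they are integers of polynomial magnitude. Strong NP-hardness thus follows from Lemmas~\ref{lem:yes} and~\ref{lem:no}.

For \wsmd{}, these lemmas give a gap of $\alpha/(10R)$. By~\eqref{eq:size}, $k^{1/2-\eps}\leq2^L\sqrt m\,\alpha^{1-2\eps}$. The gap exceeds this value as soon as $\alpha^{2\eps}>10\cdot2^LR\sqrt m$. For fixed $\eps$, this holds for a polynomially large $\alpha$.
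\end{proof}

\subsection{A matching approximation}

We finally check that the exponent in Theorem~\ref{thm:hard} cannot be raised, unless P~$=$~NP. One case of the proof uses shifted grids, as in Hochbaum and Maass~\cite{HM85}.

\begin{thm}\label{thm:approx}
There is a polynomial-time $\Oh(\sqrt k)$-approximation for \wsmd{}.
\end{thm}
\begin{proof}
If $k\geq|S|$, return singletons. Otherwise, by~\cite[Theorem~4.8]{FO15}, we can find in polynomial time a $k$-clustering with maximum diameter at most $3\md^*(S,k)$. Scale positions so that its maximum diameter is $1$. It suffices to find a well-separated $k$-clustering with maximum diameter $\Oh(\sqrt k)$.

Let $\kappa=\lceil\sqrt k\,\rceil$ and $D=600\kappa$. Pick a trajectory $a_i$ in each nonempty cluster $C_i$. Among the $a_i$, choose a maximal set of \emph{centers} with pairwise distances at least $D$. Let $r$ be the number of the $a_i$ that are not centers.

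Suppose that $r\geq\kappa$. At each of the times $0$ and $1$, place cuts with spacing $12D$ and a uniformly random offset. The induced clusters have diameter at most $12D$. By Lemma~\ref{lem:norm}(b), a set of diameter $\delta$ is split with probability at most $\delta/(2D)$. So each $a_i$ that is not a center stays with its nearest center with probability at least $1/2$. Hence the expected number of induced clusters that contain some $a_i$ is at most $k-r/2$. Each $C_i$ is split with probability at most $1/(2D)$, and into at most four parts. So the expected number of other nonempty induced clusters is at most $3k/(2D)\leq r/2$. Thus some offsets give at most $k$ clusters. Only $\Oh(|S|^2)$ different clusterings arise, and we try them all.

Suppose now that $r<\kappa$. Return the clustering induced by all cuts that split no $C_i$. It has at most $k$ clusters, and it can be found by testing one cut in each of the $\Oh(|S|^2)$ holes. Let $y$ and $z$ be in the same induced cluster, with $d=\|y-z\|\geq1$. Then the span of $\{y,z\}$, which has area $d$, is covered by the spans of the $C_i$.

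Each $C_i$ covers an area of at most $1$. Moreover, $C_i$ has width at most $3$, and contributes only at times when $|a_i(t)-y(t)|\leq3+3d\leq6d$. So, by Lemma~\ref{lem:norm}(c), it covers an area of at most $36d/\|a_i-y\|$. Let $d_j$ be the distance from $y$ to its $j$th nearest center. The open balls of radius $D/2$ around the centers are disjoint, so comparing areas in the plane of trajectories gives $j\leq(1+2d_j/D)^2$. Hence $d_j\geq D\sqrt j/4$ for $j\geq4$, and
\[
d\leq r+3+\sum_{j=4}^{k}\frac{144\,d}{D\sqrt j}\leq\kappa+3+\frac{288\sqrt k}{D}\,d\leq\kappa+3+\frac d2.
\]
Therefore $d\leq2\kappa+6$. By Lemma~\ref{lem:norm}(b), every induced cluster has diameter at most $6\kappa+18$.
\end{proof}

\section{Final comments}

Chains can be optimized in polynomial time, but they lose a factor of order $k$ for the sum of the diameters and of order $k^2$ for the maximum diameter. For the sum, the leading constant lies between $1/\pi>0.318$ and $c<0.468$, and we have not determined it.

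Theorem~\ref{thm:lower} is about chains. It says nothing about the ratio between the optimum of \wssd{} and $\sd^*(S,k)$, which is the subject of~\cite[Theorem~3.9]{FO15}. Our results also leave intact the algorithm of~\cite{FO15} for fixed $k$ and its approximations for the unrestricted maximum diameter. For fixed $k$, both well-separated problems are polynomial, since a well-separated $k$-clustering is induced by at most $k-1$ cuts.

The main question left here is the approximability of \wssd{}. Theorem~\ref{thm:hard} excludes an exact algorithm, unless P~$=$~NP, but our reduction does not give a constant gap for the sum. It would be interesting to know whether this problem has a constant-factor approximation.

\begin{thebibliography}{AAB$^+$18}

\bibitem[AAB$^+$18]{AAB18}
M.~Abrahamsen, A.~Adamaszek, K.~Bringmann, V.~Cohen-Addad, M.~Mehr, E.~Rotenberg, A.~Roytman, and M.~Thorup, \emph{Fast fencing}, STOC'18, ACM, 2018. arXiv:1804.00101.

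\bibitem[Ata85]{Ata85}
M.~Atallah, \emph{Some dynamic computational geometry problems}, Comput. Math. Appl. \textbf{11} (1985), no.~12, 1171--1181.

\bibitem[CRW91]{CRW91}
V.~Capoyleas, G.~Rote, and G.~Woeginger, \emph{Geometric clusterings}, J. Algorithms \textbf{12} (1991), 341--356.

\bibitem[DH20]{DH20}
S.~Durocher and M.Y.~Hassan, \emph{Clustering moving entities in Euclidean space}, SWAT'20, LIPIcs, vol.~162, 2020, article~22.

\bibitem[FF73]{FF73}
G.~Fejes T\'oth and L.~Fejes T\'oth, \emph{On totally separable domains}, Acta Math. Acad. Sci. Hungar. \textbf{24} (1973), 229--232.

\bibitem[FG88]{FG88}
T.~Feder and D.~Greene, \emph{Optimal algorithms for approximate clustering}, STOC'88, ACM, 1988, pp.~434--444.

\bibitem[FMP91]{FMP91}
R.~Freimer, J.S.B.~Mitchell, and C.~Piatko, \emph{On the complexity of shattering using arrangements}, Tech. report, Cornell University, 1991.

\bibitem[FO15]{FO15}
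C.G.~Fernandes and M.T.I.~Oshiro, \emph{Kinetic clustering of points on the line}, 2015. arXiv:1512.04303.

\bibitem[HM85]{HM85}
D.~Hochbaum and W.~Maass, \emph{Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM \textbf{32} (1985), no.~1, 130--136.

\bibitem[HP04]{HP04}
S.~Har-Peled, \emph{Clustering motion}, Discrete Comput. Geom. \textbf{31} (2004), no.~4, 545--565.

\bibitem[Kar72]{Kar72}
R.~Karp, \emph{Reducibility among combinatorial problems}, Complexity of Computer Computations, Plenum, 1972, pp.~85--103.

\end{thebibliography}

\end{document}
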